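# Heavy-tailed Covariates and the Computational Threshold of Low-rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank $p\times p\times p$ coefficient tensor has about $p$ parameters, yet with Gaussian covariates the known efficient estimators need about $p^{3/2}$ observations. We determine how this threshold depends on the law of the covariates, in two respects. (1) For every design with logarithmically many moments that is invariant under rotations of each mode, the threshold is $\min\{p^{3/2}\theta,\ p\theta^2/\gamma\}$, up to logarithmic and moment factors. Here $\theta$ is the inverse signal-to-noise ratio and $\gamma$ is a single fourth moment of the design. (2) Over all isotropic designs of order $d$ with tails $\exp(-t^\alpha)$, $1\le\alpha\le2$, the smallest threshold is $p^{\min\{d/2,\,3-2/\alpha\}}$. For third-order tensors, the $p^{3/2}$ barrier therefore holds for every sub-Gaussian design, can be broken exactly when $\alpha<4/3$, and can vanish at $\alpha=1$. The upper bounds come from a polynomial-time clipped estimator that attains the Gaussian error rate under noise of finite variance. The lower bounds hold for estimators of low degree in the responses, with arbitrary dependence on the covariates.

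## 1. Introduction

Robust regression usually treats heavy tails as a defect to be repaired. Adaptive Huber regression (Sun et al., 2020) and data shrinkage (Fan et al., 2021) show that a few moments suffice to recover the guarantees of the Gaussian model, and those guarantees are taken as the target.

In low-rank tensor regression the Gaussian guarantee has two parts. For a $p\times p\times p$ tensor of Tucker rank $(r,r,r)$, Han et al. (2022) attain the minimax error in polynomial time. They need $n\gtrsim p^{3/2}r$ observations, although there are only about $pr+r^3$ parameters. Li et al. (2022) combine clipping with the Huber loss to treat noise of finite variance. They describe the sample size $p^{3/2}r$ as optimal, and ask whether their assumption of i.i.d. sub-Gaussian covariate entries can be weakened. Zhang et al. (2024) analyse truncated gradient descent with heavy-tailed covariates. The evidence that $p^{d/2}$ observations are needed at order $d$ comes from testing problems with Gaussian covariates (Luo and Zhang, 2024; Diakonikolas et al., 2023).

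Special measurements are known to behave differently. Shah et al. (2015) recover tensors of low CP rank from nearly the minimal number of measurements, all of which share a few fixed contractions. Chen and Meka (2020) learn Gaussian polynomials with few relevant directions from nearly linearly many noiseless samples, which corresponds to a symmetric rank-one design. These examples leave open which property of a design sets the threshold, what lies between the two extremes, and whether a light-tailed design could also escape the barrier.

This paper answers these questions for i.i.d. isotropic designs.

1. For designs invariant under rotations of each mode, one scalar $\gamma$ gives a sufficient sample size for efficient estimation (Theorem 1).
2. We prove a low-degree lower bound for estimation under general designs, with no symmetry and no independence between entries (Theorem 2). For third-order tensors it matches Theorem 1 design by design (Theorem 3).
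3. The best threshold compatible with a given tail decay has a sharp phase transition (Theorem 4). At order three, heavier-than-Gaussian tails are *necessary* to improve on $p^{3/2}r$. At order $d\ge5$, even a sub-Gaussian design reduces $p^{d/2}$ to $p^2$, and none does better.

The lower bounds are unconditional for the classes of estimators in Definition 4. As usual, they are evidence for hardness against all polynomial-time algorithms and not a proof of it.

Several tools are borrowed. Weighting a second-moment matrix by a function of the response is an idea from dimension reduction (Li, 1992; Zhu and Zeng, 2006), also used by Chen and Meka (2020). One branch of our initializer is a variant of the second-order spectral method of Xia and Yuan (2019), and the refinement is a robust tangent-space iteration as in Luo and Zhang (2023). The lower bound starts from the cumulant inequality of Schramm and Wein (2022). We read tensor networks as products of operators, as Mingo and Speicher (2012) do for graphs of matrices. The new step is to average over each covariate at its first appearance and then combine the two directions of reading.

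Section 2 fixes notation, Section 3 states the upper and lower bounds, and Section 4 gives the phase transition and examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Notation and definitions

The order $d\ge3$ is fixed, $p\ge5$, and tensors lie in $(\mathbb R^p)^{\otimes d}$. Put $D=p^d$ and $L=\lceil\log(np)\rceil$. Constants $C,c>0$ depend only on $d$ and may change from line to line.

For $I\subset[d]$, the unfolding $\mathcal M_I(\mathcal X)$ has its rows indexed by the modes in $I$, and $\mathcal M_j=\mathcal M_{\{j\}}$. The mode-$j$ product is $\times_j$. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathrm{SVD}_r(B)$ holds the top $r$ left singular vectors of $B$. The map $\mathrm{HOSVD}_r$ projects each mode of a tensor onto the top $r$ left singular vectors of its unfolding (De Lathauwer et al., 2000).

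A *design* is the law of a random tensor $\mathcal X$. It is *isotropic* if $\mathbb E\langle\mathcal X,\mathcal V\rangle^2=\|\mathcal V\|_F^2$ for all $\mathcal V$.

**Definition 1 (Clipped mean).** Let $\psi_\tau(Y)$ be the matrix $Y$ with each singular value $s$ replaced by $s\wedge\tau$. Given $m$ independent copies of $Y$ and a number $v>0$, put
$$\mathrm{Clip}(Y)=\frac1m\sum_{i=1}^m\psi_\tau(Y_i),\qquad \tau=\sqrt{vm/L}.$$

**Definition 2 (Invariant design and mode dispersion).** A design is *invariant* if $\mathcal X\times_jO$ has the law of $\mathcal X$ for every $j$ and every orthogonal $O$. Put
$$S_j=p^{1-d}\mathcal M_j(\mathcal X)\mathcal M_j(\mathcal X)^\top,\qquad S_j^\circ=S_j-\frac{\operatorname{tr}S_j}{p}I,\qquad \gamma_j=\mathbb E\,(S_j)_{12}^2 .$$
The *mode dispersion* is $\gamma=\max_j\gamma_j$ if $d=3$, and $\gamma=\min_j\gamma_j$ if $d\ge4$.

Sign changes and permutations of coordinates show that an invariant design with finite second moments is isotropic up to a scalar factor.

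**Definition 3 (Tail classes).** The class $\mathcal P_\alpha(K_0)$ consists of all isotropic designs with $\|\langle\mathcal X,\mathcal V\rangle\|_{L_q}\le K_0q^{1/\alpha}\|\mathcal V\|_F$ for all $q\ge2$ and all $\mathcal V$. The cases $\alpha=2$ and $\alpha=1$ are the sub-Gaussian and sub-exponential designs.

**Definition 4 (Degree and coordinate degree).** An estimator has *degree* $\ell$ if its entries are polynomials of degree at most $\ell$ in the responses, with coefficients that are arbitrary functions of all the covariates. It has *coordinate degree* $\ell$ if it is a sum of arbitrary functions, each depending on all the covariates and on at most $\ell$ responses.

The second class (see Kunisky, 2025) contains the first. It allows clipping or any other transformation of the individual responses.

## 3. Main result

### 3.1. Model and theoretical results

We observe $n$ i.i.d. pairs
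$$y_i=\langle\mathcal X_i,\mathcal A^*\rangle+\varepsilon_i,\tag{1}$$
where $\varepsilon_i$ is independent of $\mathcal X_i$ with mean zero and variance $\sigma^2$. The tensor $\mathcal A^*$ has Tucker rank $(r,\dots,r)$, and $r^{d-1}\le p$ throughout. Let $R$ and $\underline\lambda>0$ be known bounds with
$$R\ge\|\mathcal A^*\|_F^2+\sigma^2,\qquad \underline\lambda\le\min_j\sigma_r(\mathcal M_j(\mathcal A^*)).$$
Put $\theta=R/\underline\lambda^2\ge r$ and $df=r^d+dpr$.

**Assumption 1.** The design is invariant and isotropic, and $\|\langle\mathcal X,\mathcal V\rangle\|_{L_{4L+4}}\le K\|\mathcal V\|_F$ for all $\mathcal V$.

Write $\Lambda=K+L$, $\omega^2=K^4R$, and
$$n_*(\theta)=\min\{p^{d/2}\theta,\ p\theta^2/\gamma\}.$$

The estimator rests on the identity
$$\mathbb E[y^2S_j^\circ]=2\gamma_j\Big(M_j-\frac{\operatorname{tr}M_j}{p}I\Big),\qquad M_j=\mathcal M_j(\mathcal A^*)\mathcal M_j(\mathcal A^*)^\top .$$
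When $\gamma_j$ is large, the *size* of the response reveals the mode-$j$ subspace through a $p\times p$ matrix problem. Since $y^2$ may have infinite variance, we use cosines of $y$ at $L$ frequencies in its place.

Each average below uses a fresh batch of $m=\lfloor cn/L\rfloor$ observations, unless stated otherwise. For an $a\times b$ matrix, $\mathrm{Clip}$ uses $v=\omega^2\max(a,b)$ by default.

**Algorithm 1 (Initialization).**

1. Compute rough subspaces by one of two routes.
   - (a) Suppose $p\theta^2/\gamma\le p^{d/2}\theta$, and put $h=(e\Lambda\sqrt R)^{-1}$. For each $j$ with $\gamma_j\ge\gamma$, compute $\widehat F_t=\mathrm{Clip}(\cos(thy)S_j^\circ)$ for $t\in[L]$, on one batch and with $v=2p\gamma_j$. Obtain $\widehat G_t$ by subtracting from $\widehat F_t$ its $\lceil p/2\rceil$-th eigenvalue times $I$. Put $\widehat U_j=\mathrm{SVD}_r[\widehat G_1,\dots,\widehat G_L]$. If $d=3$ and a mode $k$ remains, take a treated mode $j$ and put $\widehat U_k=\mathrm{SVD}_r\,\mathrm{Clip}(\mathcal M_k(y\mathcal X\times_j\widehat U_j^\top))$.
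   - (b) Otherwise, for each $j$, compute $Z=\mathrm{Clip}(\mathcal M_j(y\mathcal X))$. Let $W$ have $p$ orthonormal columns whose span contains the row space of $Z$. Put $\widehat U_j=\mathrm{SVD}_r\,\mathrm{Clip}(\mathcal M_j(y\mathcal X)W)$.
2. For each $j$, put $\widetilde U_j=\mathrm{SVD}_r\,\mathrm{Clip}(\mathcal M_j(y\mathcal X\times_{k\ne j}\widehat U_k^\top))$.
3. Output the sample mean of $y\mathcal X\times_{j=1}^d\widetilde U_j\widetilde U_j^\top$.

For a tensor $\mathcal B$ of Tucker rank at most $(r,\dots,r)$, let $P_j$ and $Q_j$ project onto the column and row spaces of $\mathcal M_j(\mathcal B)$. Let $\mathbb T(\mathcal B)$ be the span of the tensors $\mathcal C\times_{j=1}^dP_j$ and of the tensors whose $j$-th unfolding has the form $ZQ_j$ for some $j$. This space contains $\mathcal B$ and has dimension at most $df$.

**Algorithm 2 (Refinement).**

1. Run Algorithm 1 on $\lceil CL\rceil$ disjoint sets of batches. Let $\mathcal B$ be the output whose median Frobenius distance to the outputs is smallest.
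2. Repeat $\lceil CL\rceil$ times: estimate the mean of $P_{\mathbb T(\mathcal B)}[(y-\langle\mathcal X,\mathcal B\rangle)\mathcal X]$ by the estimator of Hopkins (2020), call the result $\mathcal G$, and replace $\mathcal B$ by $\mathrm{HOSVD}_r(\mathcal B+\mathcal G)$.
3. Make one more such update with $\lfloor n/2\rfloor$ fresh observations, and output the result $\widehat{\mathcal A}$.

**Theorem 1.** *Under Assumption 1, suppose that $n\ge C\Lambda^{10}n_*(\theta)$. Then Algorithm 2 runs in polynomial time, and with probability at least $1-(np)^{-10}$,*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le C\sigma\sqrt{\frac{df+L}{n}}+(np)^{-10}\underline\lambda .$$

**Remark 1.** The rate $\sigma\sqrt{df/n}$ is the minimax rate of the Gaussian model (Han et al., 2022). The error bound involves neither $K$ nor a condition number. If $d=3$, $\mathcal A^*$ is well conditioned and $\sigma\lesssim\|\mathcal A^*\|_F$, then one can take $\theta\asymp r$, and $n_*\asymp\min\{p^{3/2}r,\ pr^2/\gamma\}$.

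### 3.2. A lower bound for general designs

For the lower bounds the noise in (1) is $N(0,\sigma^2)$, and
$$\mathcal A^*=\lambda\sum_{k=1}^r g_{k1}\otimes\cdots\otimes g_{kd},\qquad g_{kj}\overset{\text{i.i.d.}}{\sim}N(0,I_p/p),\qquad \vartheta=\sigma^2/\lambda^2.\tag{2}$$
With probability $1-Ce^{-cp}$, the $d$ factor matrices have all their singular values in $[1/2,2]$. So for $\vartheta\ge r$, this is an instance of Section 3.1 with $\theta\asymp\vartheta$.

The *relative risk* of an estimator is $\mathbb E\|\widehat{\mathcal A}-\mathcal A^*\|_F^2/\mathbb E\|\mathcal A^*\|_F^2$. The zero estimator has relative risk one.

**Assumption 2.** There are functions $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ of $\mathcal X$ with $\mathbb P(\mathcal X\ne\sum_t\mathcal X^{(t)})\le\delta$. There are also numbers $f_t\le1$ and $\rho_t\le\rho$ with $f_t\rho_t\le\Gamma$ such that, for all $\mathcal V$ and all $\emptyset\ne I\subsetneq[d]$,
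$$\mathbb E\langle\mathcal X^{(t)},\mathcal V\rangle^2\le f_t\|\mathcal V\|_F^2,\qquad \|\mathcal M_I(\mathcal X^{(t)})\|^2\le\rho_tD\quad\text{a.s.}$$

The basic case is $N=1$ and $\Gamma=\rho$. It asks that the second moments be bounded and, roughly, that all unfoldings have stable rank at least $1/\rho$.

**Theorem 2.** *Under Assumption 2, put*
$$\zeta=\max\Big\{\frac{n}{p^{d/2}\vartheta},\ \sqrt{\frac{n\Gamma}{p\vartheta^2}},\ \frac\rho\vartheta\Big\}.$$

*(1) If $2N^2\ell^d\zeta\le1$, every estimator of degree $\ell$ has relative risk at least $1-rp^{-d/2}-n\delta$.*

*(2) Suppose that $\mathbb P(\|\mathcal X\|_F^2>BD)\le\delta$, that $\vartheta\ge CBr(\ell L^2)^d$, and that $CN^2(\ell L)^d\zeta\le1$. Then every estimator of coordinate degree $\ell$ has relative risk at least $1-C/p-Cn\delta$.*

For third-order tensors this shows that Theorem 1 is sharp for each design that it covers.

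**Theorem 3.** *Let $d=3$, let Assumption 1 hold, and put $Q=(\ell\Lambda)^C$. If $\vartheta\ge rQ$ and $n\le n_*(\vartheta)/Q$, then every estimator of coordinate degree $\ell$ has relative risk at least $1-C/p$.*

**Remark 2.** When $K$ and $\ell$ are polylogarithmic, the sample sizes in Theorems 1 and 3 differ by a polylogarithmic factor, jointly in $p$, $\theta$ and $\gamma$. At this precision no other feature of the design matters.

## 4. Phase transition and examples

### 4.1. Phase transition in the tail exponent

Put $n_\alpha(\theta)=\min\{p^{d/2}\theta,\ p^{3-2/\alpha}\theta^2\}$.

**Theorem 4.** *Let $1\le\alpha\le2$.*

*(1) There is an explicit design in $\mathcal P_\alpha(3)$ for which the conclusion of Theorem 1 holds whenever $n\ge CL^{10}n_\alpha(\theta)$.*

*(2) Take any design in $\mathcal P_\alpha(K_0)$, with $K_0\ge1$, and let $n\le e^{p/2}$. Under (2), every estimator of degree $\ell$ has relative risk at least $1-C/p$ if*
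$$\vartheta\ge CK_0^2\ell^dp^{2/\alpha-2}\qquad\text{and}\qquad n\le cK_0^{-2}\ell^{-2d}\,n_\alpha(\vartheta).$$
*The same holds for coordinate degree $\ell$ if $\vartheta\ge rQ$ and $n\le n_\alpha(\vartheta)/Q$, where $Q=(K_0\ell L)^C$.*

At fixed rank and signal-to-noise ratio, the best exponent of $p$ over each tail class is therefore as follows. The exponent $1$ is that of the number of parameters.

| Tail exponent | $d=3$ | $d\ge4$ |
|---|---|---|
| $\alpha\le1$ | $1$ | $1$ |
| $1<\alpha<4/3$ | $3-2/\alpha$ | $3-2/\alpha$ |
| $4/3\le\alpha\le2$ | $3/2$ | $3-2/\alpha$ |

**Remark 3.** Take $d=3$, $\alpha=2$ and $\vartheta=r$, so that the noise and the signal have equal power. Part (2) then gives the lower bound $p^{3/2}r$, including the factor $r$, for every isotropic sub-Gaussian design. This confirms, for low-degree estimators, the optimality asserted by Li et al. (2022), and it does so without independent entries.

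### 4.2. Examples

Let $d=3$ and let $\mathcal G$ have i.i.d. standard normal entries. Theorems 1 and 3 give the following thresholds, up to logarithmic factors.

- **Scalar mixtures.** Let $\mathcal X=\xi\mathcal G$, with $\xi$ an independent sub-exponential scalar and $\mathbb E\xi^2=1$. Then $\gamma=\mathbb E\xi^4/p^2$ and the threshold is $p^{3/2}\theta$. Heavy tails alone are thus not sufficient.
- **Matrix-variate $t$ covariates.** Let $\mathcal X=\mathcal G\times_1\Sigma^{1/2}$, where the unobserved $\Sigma$ is inverse Wishart with $p+\nu-1$ degrees of freedom and mean $I$. The entries are scaled $t_\nu$ variables, and $\mathbb E\Sigma_{12}^2=(\nu-2)/((\nu-1)(\nu-4))$. For $8L+8\le\nu\le p^2$ we get $\gamma\asymp1/\nu$, so the threshold is $\min\{p^{3/2}\theta,\ \nu p\theta^2\}$.
- **Rank-one sketches.** For $\mathcal X=g_1\otimes g_2\otimes g_3$ with independent standard normal factors, $\gamma\asymp1$. The threshold is $\min\{p^{3/2}\theta,\ p\theta^2\}$, so the advantage over Gaussian covariates ends at $\theta\approx\sqrt p$.

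## 5. Discussion

The $p^{d/2}$ barrier in tensor regression depends on the design. A design whose mode Gram matrices vary between observations carries information about the subspaces in the size of the response. The tail decay limits how much variation is possible, and Theorem 4 gives the exact trade-off.

Some restrictions remain. Theorem 1 uses invariance of the design, known tuning constants, and noise independent of the covariates. The last condition is stronger than the conditional moment assumption of Li et al. (2022), and it matters because route (a) reads the conditional spread of the response. Theorem 3 and the coordinate-degree bounds require the noise to exceed the signal by a polylogarithmic factor. For $d\ge4$ we determine the best threshold in each tail class, but not the threshold of each invariant design.

## Appendix A. Proof of Theorem 1

Let $U_j$ be an orthonormal basis of the column space of $\mathcal M_j(\mathcal A^*)$, and put $s=\langle\mathcal X,\mathcal A^*\rangle$.

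**Lemma 1.** *Let $Y$ be a random matrix with both dimensions at most $D$ and $\|\mathbb EYY^\top\|\vee\|\mathbb EY^\top Y\|\le v$. With probability at least $1-e^{-2L}$, we have $\|\mathrm{Clip}(Y)-\mathbb EY\|\le C\sqrt{vL/m}$.*

*Proof.* This is the standard spectral truncation bound (compare Minsker, 2018). Apply $|x-\operatorname{sign}(x)(|x|\wedge\tau)|\le x^2/\tau$ to the symmetric dilation of $Y$ to bound the bias by $v/\tau$. The matrix Bernstein inequality bounds the fluctuation by $C\sqrt{vL/m}+C\tau L/m$. ∎

**Lemma 2.** *Under Assumption 1, let $b_j=\mathbb E(S_j)_{11}(S_j)_{22}$. Then $\gamma_j\le b_j\le K^4$ and $\|\mathbb E(S_j^\circ)^2\|\le2p\gamma_j$. For symmetric $M,M'$,*
$$\mathbb E\langle S_j,M\rangle\langle S_j,M'\rangle=b_j\operatorname{tr}M\operatorname{tr}M'+2\gamma_j\langle M,M'\rangle,\qquad \mathbb E[s^2\mid S_j]=\langle S_j,M_j\rangle .$$

*Proof.* The first inequalities follow from $S_j\succeq0$ and the moment bound. An orthogonally invariant bilinear form on symmetric matrices is a combination of the two forms displayed, and evaluating at coordinate matrices identifies the coefficients. Summing over an orthonormal basis of traceless symmetric matrices gives $\mathbb E\|S_j^\circ\|_F^2\le\gamma_jp(p+1)$, and $\mathbb E(S_j^\circ)^2$ is a multiple of $I$.

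Independent Haar rotations of the other modes preserve $S_j$ and the law of $\mathcal X$. Averaging $s^2$ over them gives $p^{1-d}\|\mathcal M_j(\mathcal A^*)^\top\mathcal M_j(\mathcal X)\|_F^2=\langle S_j,M_j\rangle$. ∎

Since $r\le\theta$, $r\le\sqrt p$ and $\gamma\le K^4$, the sample size condition gives
$$m\ge C_1\Lambda^9n_*(\theta)\ge C_1\Lambda^5pr\theta,\qquad\text{hence}\qquad \omega\sqrt{prL/m}\le C_1^{-1/2}\underline\lambda,\tag{A.1}$$
where $C_1$ is as large as we wish.

We have $\mathbb E[y\mathcal X]=\mathcal A^*$ and $\mathbb E\langle y\mathcal X,\mathcal V\rangle^2\le\omega^2\|\mathcal V\|_F^2$. So, conditionally on earlier batches, Lemma 1 applies to every use of $\mathrm{Clip}$.

We also use a perturbation bound. Let $B$ have rank $r$ and column basis $U$, let $\|\widehat B-B\|\le\eta$, and let $\widehat P$ project onto $\mathrm{SVD}_r(\widehat B)$. Since $\sigma_{r+1}(\widehat B)\le\eta$,
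$$\|(I-\widehat P)B\|\le2\eta,\qquad\|(I-\widehat P)U\|\le2\eta/\sigma_r(B).\tag{A.2}$$

**Step (1): with probability at least $0.95$, $\|(I-\widehat U_j\widehat U_j^\top)U_j\|\le1/2$ for all $j$.** Note that this bound implies $\sigma_r(U_j^\top\widehat U_j)\ge1/2$.

*Route (a).* Fix $j$ with $\gamma_j\ge\gamma$, and let $F_t=\mathbb E[\cos(thy)S_j^\circ]$. The design is symmetric and the noise is independent, so
$$F_t=\phi_t\,\mathbb E[\cos(ths)S_j^\circ],\qquad \phi_t=\mathbb E\cos(th\varepsilon)\ge1-t^2h^2\sigma^2/2\ge1/2 .$$
By invariance, $F_t$ commutes with every orthogonal matrix that fixes the columns of $U_j$. Hence $F_t=G_t+\mu_tI$ for a scalar $\mu_t$ and a symmetric $G_t$ with range in $\operatorname{span}U_j$.

Take unit vectors $u\in\operatorname{span}U_j$ and $w\perp U_j$, and put $\Delta=u^\top S_ju-w^\top S_jw$. Then $u^\top G_tu=\phi_t\mathbb E[\cos(ths)\Delta]$. Invariance and Lemma 2 give
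$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=4\gamma_j,\qquad\mathbb E[s^2\Delta]=2\gamma_ju^\top M_ju\ge2\gamma_j\underline\lambda^2 .$$

We now approximate $x^2$ by cosines. Write $4\arcsin^2z=\sum_{k\ge1}a_kz^{2k}$, where $a_k\ge0$ and $\sum a_k=\pi^2$. Define
$$T(x)=\sum_{k=1}^La_k\sin^{2k}(x/2)=\sum_{t=0}^Lc_t\cos(tx).$$
Then $0\le T\le\pi^2$, so $\sum_{t\ge1}c_t^2\le2\pi^4$ by Parseval's identity. Moreover $|x^2-T(x)|\le x^{2L+2}$ for all real $x$. Indeed, the difference is at most $\pi^2(x/2)^{2L+2}$ for $|x|\le\pi$ and at most $x^2$ otherwise. By Cauchy–Schwarz,
$$\mathbb E[T(hs)\Delta]\ge\frac{2\gamma_j}{e^2\Lambda^2\theta}-2\sqrt{\gamma_j}\,e^{-2L-2}\ge\frac{\gamma_j}{e^2\Lambda^2\theta},$$
where the last step uses $\Lambda^4\theta^2/\gamma_j\le n$.

The left side equals $\sum_{t\ge1}c_t\,u^\top G_tu/\phi_t$. Another application of Cauchy–Schwarz shows that $G=[G_1,\dots,G_L]$ has column basis $U_j$ and
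$$\sigma_r(G)\ge c\gamma_j/(\Lambda^2\theta).$$

Lemmas 1 and 2 give $\|\widehat F_t-F_t\|\le\eta:=C\sqrt{p\gamma_jL/m}$ for all $t$. As $r<p/2$, the $\lceil p/2\rceil$-th eigenvalue of $F_t$ is $\mu_t$. Thus $\|\widehat G_t-G_t\|\le2\eta$, and the concatenated matrix has error at most $2\eta\sqrt L$. Since $m\ge C_1\Lambda^9p\theta^2/\gamma_j$, the claim for mode $j$ follows from (A.2).

For a remaining mode $k$ when $d=3$, the $p\times pr$ matrix $\mathcal M_k(\mathcal A^*\times_j\widehat U_j^\top)$ has column basis $U_k$ and $r$-th singular value at least $\underline\lambda/2$. It is estimated within $C\omega\sqrt{prL/m}$, so (A.1) and (A.2) apply.

*Route (b).* Let $B=\mathcal M_j(\mathcal A^*)$ have orthonormal row basis $V$, and put $Y=\mathcal M_j(y\mathcal X)$. Lemma 1 gives
$$\|Z-B\|\le\eta_1:=C\omega\sqrt{p^{d-1}L/m}.$$

The error is smaller along $V$. Write $\psi_\tau(Y)=HY$, where $0\preceq H\preceq I$ and $(I-H)^2\preceq YY^\top/\tau^2$. For unit vectors $u,w$,
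$$|\mathbb E\,u^\top(I-H)Yw|\le(\omega^2p^{d-1}/\tau^2)^{1/2}(\omega^2p)^{1/2}=\omega\sqrt{pL/m}.$$
Also $\mathbb E\|(Z-\mathbb EZ)V\|_F^2\le\mathbb E\|YV\|_F^2/m\le\omega^2pr/m$. By (A.1) and Markov's inequality, $\sigma_r(ZV)\ge\underline\lambda/2$ except with probability $1/(100d)$.

Given a unit vector $w\in\operatorname{span}V$, choose $x$ with $\|x\|\le2/\underline\lambda$ and $VV^\top Z^\top x=w$. The vector
$$Z^\top x=w+(I-VV^\top)(Z-B)^\top x$$
lies in $\operatorname{span}W$, has inner product one with $w$, and has norm at most $1+2\eta_1/\underline\lambda$. Hence $\sigma_r(BW)\ge\underline\lambda/(1+2\eta_1/\underline\lambda)$.

The fresh batch estimates $BW$ within $C\omega\sqrt{pL/m}$. The second bound in (A.2) is then at most
$$\frac{C\omega}{\underline\lambda}\sqrt{\frac{pL}m}+\frac{C\omega^2p^{d/2}L}{m\underline\lambda^2}\le\frac12,$$
because $m\ge C_1\Lambda^9p^{d/2}\theta$ on this route.

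**Step (2): the initial value.** Let $B_j=\mathcal M_j(\mathcal A^*)\bigotimes_{k\ne j}\widehat U_k$, a matrix of size $p\times r^{d-1}$. By Step (1), $\mathcal M_j(\mathcal A^*)=B_jT_j$ for a matrix $T_j$ of norm at most $2^{d-1}$. Lemma 1 and (A.2) give
$$\|(I-\widetilde U_j\widetilde U_j^\top)\mathcal M_j(\mathcal A^*)\|_F\le C\omega\sqrt{prL/m}.$$
The sum of these $d$ terms bounds the conditional bias of the output of Algorithm 1. Its total conditional variance is at most $\omega^2r^d/m$. So with probability at least $0.9$ the output is within $CC_1^{-1/2}\underline\lambda$ of $\mathcal A^*$.

By Hoeffding's inequality, more than two thirds of the independent runs satisfy this bound, except with probability $e^{-12L}$. On that event the triangle inequality puts the selected run within three times this distance (the selection rule is that of Hsu and Sabato, 2016).

**Step (3): refinement.** Let $\mathcal B$ be the current iterate, $E=\|\mathcal B-\mathcal A^*\|_F$, $A_j=\mathcal M_j(\mathcal A^*)$ and $\Delta_j=\mathcal M_j(\mathcal A^*-\mathcal B)$.

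The difference $\mathcal A^*-\mathcal A^*\times_{j=1}^dP_j$ telescopes into $d$ tensors. The $j$-th has unfolding $P_j^\perp A_j\Pi_j$, where the projection $\Pi_j$ applies $P_k$ in the modes $k<j$. Since $Q_j\Pi_j=Q_j$, this unfolding equals $P_j^\perp A_jQ_j+P_j^\perp A_jQ_j^\perp\Pi_j$. The first part belongs to $\mathbb T(\mathcal B)$. For the second, $A_j=A_jA_j^+A_j$ gives
$$P_j^\perp A_jQ_j^\perp=P_j^\perp\Delta_jA_j^+\Delta_jQ_j^\perp .$$
So $\mathcal A^*$ is within $dE^2/\underline\lambda$ of $\mathbb T(\mathcal B)$.

Hopkins (2020) gives a polynomial-time estimator of the mean of $m$ i.i.d. vectors with covariance $\Sigma$. For $1\le x\le cm$, its error is at most $C\sqrt{(\operatorname{tr}\Sigma+x\|\Sigma\|)/m}$ with probability at least $1-e^{-x}$. We use $x=12L$.

Our vectors have mean $P_{\mathbb T(\mathcal B)}\mathcal A^*-\mathcal B$, lie in dimension at most $df$, and satisfy $\|\Sigma\|\le\sigma^2+K^4E^2$. The map $\mathrm{HOSVD}_r$ increases the distance to $\mathcal A^*$ by a factor of at most $1+\sqrt d$. The next error therefore satisfies
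$$E^+\le C\big(E^2/\underline\lambda+(\sigma+K^2E)\epsilon\big),\qquad\epsilon^2=(df+L)/m.\tag{A.3}$$

By (A.1), $\epsilon^2\le C/(C_1\Lambda^4\theta)$. For large $C_1$, the iterates thus stay within $c\underline\lambda$ of $\mathcal A^*$ and satisfy $E^+\le E/2+C\sigma\epsilon$. After $\lceil CL\rceil$ updates, $E\le c(np)^{-10}\underline\lambda+C\sigma\epsilon$.

The last update satisfies (A.3) with $\epsilon_0=\sqrt{(df+L)/n}$ in place of $\epsilon$. We have $K^2\epsilon\le1$, and
$$\sigma^2\epsilon^2/\underline\lambda\le C\sigma\epsilon_0\sqrt{L\theta}\,\epsilon\le C\sigma\epsilon_0 .$$
This gives the stated error. A union bound over the $O(L)$ events of probability $e^{-12L}$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

A *diagram* $H$ on $\{0,1,\dots,m\}$ is a connected multigraph formed by $d$ perfect matchings, one of each colour $j\in[d]$. Diagrams exist only for odd $m$, and there are at most $(m!!)^d\le m^{dm/2}$ of them.

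Place a tensor $\mathcal Z_v$ at each vertex $v\ge1$, and contract mode $j$ along each edge of colour $j$. Leave the $d$ edges at the root $0$ open. The result is a tensor $\mathcal N_H(\mathcal Z_1,\dots,\mathcal Z_m)$ of order $d$.

**Lemma 3.** *The vertices $1,\dots,m$ can be ordered, and all edges oriented, so that edges between these vertices point forward and each of these vertices has both an incoming and an outgoing edge.*

*Proof.* The case $m=1$ is immediate. Otherwise, any two edges at a vertex lie on a common cycle that alternates between their two colours. So $H$ has no cut vertex.

Fix a neighbour $t$ of the root. By the $st$-numbering theorem for 2-connected graphs (Lempel et al., 1967), there is an order from $0$ to $t$ in which every other vertex has an earlier and a later neighbour. Orient all edges forward, then reverse one edge between $0$ and $t$. ∎

**Lemma 4.** *Let $(i_1,\dots,i_m)\in[n]^m$ have $a$ values that occur once and $b$ values that occur more than once. For every diagram $H$ and all $t_1,\dots,t_m\in[N]$,*
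$$D^{-(m+1)}\,\mathbb E\big\|\mathcal N_H(\mathcal X_{i_1}^{(t_1)},\dots,\mathcal X_{i_m}^{(t_m)})\big\|_F^2\le D^{-(a+1)/2}\,(\Gamma/p)^b\,\rho^{\,m-a-2b}.$$

*Proof.* Evaluate the network in the order of Lemma 3. Start from the tensor product $\Psi$ of one identity matrix for each edge leaving the root, so that $\|\Psi\|_F^2=p^{\mathrm{out}(0)}$.

At vertex $v$, view $\Psi$ as a matrix whose rows are indexed by the edges entering $v$. Replace it by $\mathcal M_I(\mathcal X_{i_v}^{(t_v)})\Psi$, where $I$ is the set of colours leaving $v$. After the last vertex, $\Psi=\mathcal N_H$.

Each step obeys one of two bounds.

- If $i_v$ has not occurred earlier, then $\mathcal X_{i_v}$ is independent of $\Psi$. The second moment condition shows that $\mathbb E\|\Psi\|_F^2$ is multiplied by at most $f_{t_v}p^{\mathrm{out}(v)}$.
- Otherwise it is multiplied by at most $\rho_{t_v}D$, because $I$ is nonempty and proper.

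The product of these factors bounds $\mathbb E\|\mathcal N_H\|_F^2$. Reversing the order and all orientations gives a second bound on the same quantity. Take the geometric mean of the two bounds.

Since $\mathrm{in}(v)+\mathrm{out}(v)=d$, the root and each of the $a$ unrepeated values contribute at most $D^{1/2}$. Now consider a repeated value with first vertex $v$ and last vertex $w$. These two vertices contribute
$$\big(f_{t_v}p^{\mathrm{out}(v)}\rho_{t_w}D\cdot f_{t_w}p^{\mathrm{in}(w)}\rho_{t_v}D\big)^{1/2}\le\Gamma D^2/p,$$
because $\mathrm{out}(v)$ and $\mathrm{in}(w)$ are at most $d-1$. Each of the other $m-a-2b$ vertices contributes at most $\rho D$. ∎

**Proof of part (1).** Condition on the covariates. Let $\mathrm{Corr}_\ell$ be the supremum of $\mathbb E\langle\mathcal A^*,f(y)\rangle$ over tensor-valued polynomials $f$ of degree at most $\ell$ with $\mathbb E\|f(y)\|_F^2\le1$. The least conditional risk is $r\lambda^2-\mathrm{Corr}_\ell^2$, where $r\lambda^2=\mathbb E\|\mathcal A^*\|_F^2$.

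We use Theorem 2.2 of Schramm and Wein (2022). Suppose that $s+z$ is observed, with $z\sim N(0,I_n)$ independent of $(x,s)$. Then the squared degree-$\ell$ correlation with the scalar $x$ is at most
$$\sum_{m=0}^\ell\frac1{m!}\sum_{i\in[n]^m}\operatorname{cum}(x,s_{i_1},\dots,s_{i_m})^2,$$
where $\operatorname{cum}$ is the joint cumulant. They take $x$ to be a function of $s$. Replacing $x$ by $\mathbb E[x\mid s]$ changes neither side, so this is no restriction.

Apply this bound to each entry of $\mathcal A^*$, with $s_i=\langle\mathcal X_i,\mathcal A^*\rangle/\sigma$. Cumulants add over the $r$ independent terms in (2). For one term, the cumulant is the sum over connected Wick pairings, and each paired edge carries a factor $1/p$. The tensor of cumulants is thus
$$r\lambda\,\vartheta^{-m/2}D^{-(m+1)/2}\sum_H\mathcal N_H(\mathcal X_{i_1},\dots,\mathcal X_{i_m}).$$

The event that some $\mathcal X_i$ differs from $\sum_t\mathcal X_i^{(t)}$ contributes at most $n\delta r\lambda^2$ to $\mathbb E\,\mathrm{Corr}_\ell^2$. Off this event, expand each network into $N^m$ terms and apply the triangle inequality in $L_2$ and Lemma 4.

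There are at most $m!$ equality patterns for $(i_1,\dots,i_m)$. Each is realized by at most $n^{a+b}$ tuples, and
$$n^{a+b}\vartheta^{-m}D^{-a/2}(\Gamma/p)^b\rho^{m-a-2b}\le\zeta^m .$$
Therefore
$$\frac{\mathbb E\,\mathrm{Corr}_\ell^2}{r\lambda^2}\le n\delta+rD^{-1/2}\sum_{m=1}^\ell(N^2\ell^d\zeta)^m\le n\delta+rp^{-d/2}.\tag{B.1}$$
This proves part (1). ∎

**Proof of part (2).** We smooth the estimator with half of the noise and approximate the result by a polynomial.

Condition on covariates with $\|\mathcal X_i\|_F^2\le BD$ for all $i$. The other covariates cost at most $n\delta$ in relative risk. Rescale so that
$$y=y'+z,\qquad y'=s+z',\qquad s_i=\sqrt2\langle\mathcal X_i,\mathcal A^*\rangle/\sigma,$$
with $z,z'$ independent standard normal vectors. Then $y'$ follows the same model with $\vartheta/2$ in place of $\vartheta$.

Let $f$ have coordinate degree $\ell$ and $\|f(y)\|_{L_2}\le1$, and put $g(w)=\mathbb E_zf(w+z)$. Then $\|g(y')\|_{L_2}\le1$ and $\mathbb E\langle\mathcal A^*,f(y)\rangle=\mathbb E\langle\mathcal A^*,g(y')\rangle$.

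Set $\ell'=\lceil C_2\ell L\rceil$ and $q=\lceil C_2\ell'L\rceil$ for a large constant $C_2$. Gaussian hypercontractivity and the condition on $\vartheta$ give
$$\|s_i\|_{L_q}\le q^{d/2}(2rB/\vartheta)^{1/2}\le1/e .$$
So the event $\mathcal E=\{\|s\|_\infty\le1\}$ fails with probability at most $ne^{-q}\le1/2$. In particular, there is a point $s^0\in[-1,1]^n$ with $\mathbb E\|f(s^0+\sqrt2z)\|_F^2\le2$.

Expand $f(s^0+\sqrt2z)=\sum_\beta c_\beta h_\beta(z)$ in orthonormal Hermite polynomials. Then $\sum\|c_\beta\|_F^2\le2$, and only multi-indices with at most $\ell$ nonzero entries occur. Mehler's formula gives
$$g(s^0+w)=\sum_\beta2^{-|\beta|/2}c_\beta h_\beta(w).$$
Split this series as $g=g_\le+g_>$ at total degree $\ell'$. For a scalar standard normal $\xi$,
$$\mathbb Eh_k(\mu+\xi)^2=\sum_j\binom kj\frac{\mu^{2j}}{j!}\le\min\{(3/2)^ke^{2\mu^2},\ (1+\mu^2)^k\}.$$

On $\mathcal E$ we have $|s_i-s_i^0|\le2$. Cauchy–Schwarz and the first of these two bounds give
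$$\mathbb E\big[\|g_>(y')\|_F^2\mathbf 1_{\mathcal E}\big]\le2e^{8\ell}\sum_{|\beta|>\ell',\ |\operatorname{supp}\beta|\le\ell}(3/4)^{|\beta|}\le2e^{8\ell}(8n)^\ell(3/4)^{\ell'/2}\le p^{-2}.$$
Off $\mathcal E$ we have $1+(s_i-s_i^0)^2\le5\|s\|_\infty^2$. The second bound and $q\ge2\ell'$ give
$$\mathbb E\big[\|g_\le(y')\|_F^2\mathbf 1_{\mathcal E^c}\big]\le2(10n)^{\ell'}\,\mathbb E\|s\|_\infty^q\le2(10n)^{\ell'}ne^{-q}\le p^{-2}.$$
Hence $\|g_\le(y')\|_{L_2}\le1+2/p\le2$.

Hölder's inequality and hypercontractivity also give $\|\mathcal A^*\mathbf 1_{\mathcal E^c}\|_{L_2}\le\sqrt r\lambda/p$. Since $g-g_\le=g_>\mathbf 1_{\mathcal E}+(g-g_\le)\mathbf 1_{\mathcal E^c}$, we obtain
$$\mathbb E\langle\mathcal A^*,f(y)\rangle\le2\,\mathrm{Corr}'_{\ell'}+3\sqrt r\lambda/p,$$
where $\mathrm{Corr}'$ refers to $y'$.

Square this inequality and average over the covariates. The hypothesis on $\zeta$ allows (B.1) to be applied with $\ell'$ and $\vartheta/2$, and $rp^{-d/2}\le1/p$. This proves part (2). ∎

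## Appendix C. Proof of Theorem 3

We verify Assumption 2 by splitting the covariate according to the size of its singular values.

Put $B=e^2K^2$ and $\mathcal E=\{\|\mathcal X\|_F^2\le BD\}$. Minkowski's inequality bounds the $L_{2L+2}$ norm of $\|\mathcal X\|_F^2/D$ by $K^2$, so
$$\mathbb P(\mathcal E^c)\le\delta:=(np)^{-4}.\tag{C.1}$$
On $\mathcal E$, the eigenvalues of each $S_j$ are at most $Bp$.

Let $P_{j,0}$ be the spectral projection of $S_j$ for $[0,1]$, and let $P_{j,k}$ be the one for $(2^{k-1},2^k]$, where $1\le k\le\lceil\log_2(Bp)\rceil$. For $t=(t_1,t_2,t_3)$, define
$$\mathcal X^{(t)}=\mathbf 1_{\mathcal E}\;\mathcal X\times_1P_{1,t_1}\times_2P_{2,t_2}\times_3P_{3,t_3}.$$
These $N\le C\Lambda^3$ pieces sum to $\mathcal X$ on $\mathcal E$.

Let $j$ maximize $t_j$. At order three, every nontrivial unfolding is a mode unfolding or its transpose. We can therefore take $\rho_t=2^{t_j}/p$ and $\rho=2B$.

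Each piece has an invariant law, so we can take $f_t=\mathbb E\|\mathcal X^{(t)}\|_F^2/D\le1$. If $t_j=0$, then $f_t\rho_t\le1/p$. Otherwise,
$$\|\mathcal X^{(t)}\|_F^2\le p^2\operatorname{tr}(P_{j,t_j}S_j)\le p^22^{1-t_j}\operatorname{tr}S_j^2 .$$
Lemma 2 gives $\mathbb E\operatorname{tr}S_j^2=pb_j+p(p+1)\gamma_j$. In both cases, then,
$$f_t\rho_t\le\Gamma:=4\gamma+2K^4/p .$$

The hypotheses of Theorem 3 now give $\zeta\le C\Lambda^2Q^{-1/2}$. For a large enough exponent in $Q$, all conditions of Theorem 2(2) hold. ∎

## Appendix D. Proof of Theorem 4

**Proof of part (1).** Let $k=\lceil p^{2-2/\alpha}/4\rceil$, so that $k\le p/2$. Draw independently a uniform mode $J\in[d]$, a uniformly random orthogonal projection $P$ of rank $k$, and a standard Gaussian tensor $\mathcal G$. Put
$$\mathcal X=\sqrt{p/k}\;\mathcal G\times_JP .$$
This design is invariant and isotropic.

Let $\|\mathcal V\|_F=1$. Given $J$ and $P$, the variable $\langle\mathcal X,\mathcal V\rangle$ is centred normal with variance $\xi=(p/k)\|P\mathcal M_J(\mathcal V)\|_F^2$. Given $J$, this variance is a convex combination of variables distributed as $(p/k)P_{11}$.

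For integers $q\ge1$ we have $\mathbb EP_{11}^q=\prod_{i=0}^{q-1}\frac{k+2i}{p+2i}$. Using $\min(p,q)\le q^{2/\alpha-1}p^{2-2/\alpha}$, we get
$$\|\xi\|_{L_q}\le1+2\min(p,q)/k\le9q^{2/\alpha-1}.$$
So for all real $q\ge2$,
$$\|\langle\mathcal X,\mathcal V\rangle\|_{L_q}\le\sqrt q\,\|\xi\|_{L_{\lfloor q\rfloor}}^{1/2}\le3q^{1/\alpha}.$$
The design thus lies in $\mathcal P_\alpha(3)$, and $\Lambda\le CL$.

Next, $\mathbb E[S_j\mid J=j,P]=(p/k)P$. Jensen's inequality gives, for every $j$,
$$\gamma_j\ge\frac{p^2}{dk^2}\,\mathbb EP_{12}^2=\frac{p(p-k)}{dk(p-1)(p+2)}\ge c\,p^{2/\alpha-2}.$$
Theorem 1 now applies. ∎

**Proof of part (2).** Let $M$ be a nontrivial unfolding of $\mathcal X$, transposed if necessary so that it has size $a\times b$ with $p\le a\le b$ and $ab=D$.

Take a unit vector $u$ and an independent $g\sim N(0,I_b)$. Conditioning first on $M$ and then on $g$ gives
$$c\sqrt a\;\big\|\,\|M^\top u\|\,\big\|_{L_a}\le\|u^\top Mg\|_{L_a}\le CK_0a^{1/\alpha}\sqrt b .$$
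Apply Markov's inequality at each point of a $1/2$-net of the unit sphere with at most $5^a$ points. With probability at least $1-e^{-a}$,
$$\|M\|^2\le CK_0^2a^{2/\alpha-1}b=CK_0^2a^{2/\alpha-2}D\le CK_0^2p^{2/\alpha-2}D .$$

Let $\mathcal X^{(1)}$ equal $\mathcal X$ when this bound holds for all nontrivial unfoldings, and zero otherwise. Assumption 2 then holds with
$$N=1,\qquad f_1=1,\qquad \Gamma=\rho=CK_0^2p^{2/\alpha-2},\qquad \delta=2^de^{-p}.$$
The statement for degree $\ell$ follows from Theorem 2(1).

The bound (C.1) uses only the moment condition, so it holds here with $K=K_0(4L+4)$. After adding $(np)^{-4}$ to $\delta$, the statement for coordinate degree $\ell$ follows from Theorem 2(2). ∎
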